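# The Worst-Case Loss of Time-Shared Channel-Aware Random Access with Monotone Multipacket Reception and Limited Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare channel-aware random access (CARA), in which each of $N$ bursty nodes acts on its own channel estimate, with the best centralized scheduler, which sees all estimates and may activate any set of nodes. Channels and estimates have finite alphabets, are independent across nodes, and are i.i.d. over slots. The multipacket reception (MPR) model is arbitrary, provided that silencing a node never hurts another. The nodes may time-share access rules, and a controller that sees all estimates may broadcast $b\ge0$ bits per slot.

We define an explicit index $\kappa$ of $b$ and the estimate statistics, and prove that the resulting stability region is within a factor $O(\kappa)$ of the centralized one. For every channel distribution, some receiver makes this bound tight up to an absolute constant if the estimates are perfect. The same holds for nondegenerate two-state channels with error probabilities at most $1/2$.

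Let $b<N$ and $n=N/(b+1)$. The worst-case loss is then $\Theta(\min\{n^{1/3},1/\epsilon\})$ for two-state channels with error probabilities in $[\epsilon,1/2]$, and $\Theta(\min\{(sn)^{1/3},n^{1/2}\})$ for estimates with at most $s\ge2$ levels.

**Index Terms.** Channel-aware random access, channel estimation errors, stability region, multipacket reception, hypergraph containers.

## I. Introduction

Fading lets a multi-access system serve each node at favorable moments. When the receiver can decode several packets at once, whether a moment is favorable also depends on who else transmits and on their channels. A centralized scheduler can take all of this into account, but it must collect channel state information (CSI) and announce a schedule in every slot. Channel-aware random access (CARA) avoids this exchange by letting each node act on local CSI. A basic question is how much of the stability region is given up in return.

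Earlier work answers this question for particular systems. Qin and Berry [2] showed that, for symmetric backlogged nodes on a collision channel, CARA asymptotically attains a fraction $1/e$ of the centralized throughput. Adireddy and Tong [3] studied CARA with multipacket reception (MPR), again for symmetric nodes. Kampeas, Cohen and Gurewitz [4] proved order optimality of distributed scheduling for the capacity of a multi-antenna uplink with linear receivers.

Jeon and Ephremides [1] treated bursty traffic, asymmetric two-state channels, estimation errors and MPR together. They compared CARA with the longest-connected-queue policy of [5] and found that CARA can support rates outside the region of that policy. Their comparison is limited to two nodes, and its scheduler activates one node per slot, so it makes no use of MPR. They leave open the case of many nodes, and they suggest allowing transmissions on a bad estimate.

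For general networks, Ying and Shakkottai [6] and Reddy *et al.* [7] described the throughput regions available with current local CSI and delayed global CSI. Johnston and Modiano [8] showed that distributed scheduling can win when the controller's CSI is stale. Kang and Yu [9] determined how many broadcast bits are needed to place active users in distinct slots. To our knowledge, the size of the gap between local and global CSI under general MPR has not been determined.

In this work, we determine the worst case of that gap up to absolute constants. We allow any number of nodes, asymmetric statistics, transmissions on any estimate, and any receiver for which interference is never helpful. Channels are independent across nodes and i.i.d. over slots. The nodes may time-share access rules, so the gap measures only the lack of current information. We also allow $b$ broadcast bits per slot, which covers the range from time-shared CARA ($b=0$) to centralized scheduling ($b=N$).

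Our contributions are as follows. First, we bound the loss, for every such receiver and every estimator, by a constant times an explicit index $\kappa$. Second, we construct a receiver with a matching loss for any given channel statistics. This holds for perfect estimates, and for the nondegenerate two-state model of [1] with error probabilities at most $1/2$. In particular, for two-state channels with error probabilities in $[\epsilon,1/2]$, the worst-case loss of time-shared CARA has order $\min\{N^{1/3},1/\epsilon\}$.

The upper bound uses the container method, which originates with Kleitman and Winston [10] and was developed for hypergraphs in [11], [12]. Our query procedure adapts the hard-core algorithm of Campos and Samotij [13, Theorem B], and Lemma 4.3 rests on a weighted form of their Proposition 2.2. The new step is to show that whenever this procedure stalls, a good random access codebook exists.

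Section II gives the model, and Section III states the results. Section IV proves the upper bound. Section V constructs the receivers that attain it, and Section VI concludes.

## II. System Model

There are $N$ nodes with infinite queues, initially empty. Time is slotted. Packets arrive at node $i$ as a Bernoulli process of rate $\lambda_i$, independently of everything else, and can be sent from the following slot on.

In each slot, node $i$ has a channel state $C_i$ and observes an estimate $\tilde C_i$. Both take finitely many values. The pairs $(C_i,\tilde C_i)$ are independent across nodes and i.i.d. over slots, and their laws may depend on $i$. The estimates are *perfect* if $\tilde C_i=C_i$.

In the *two-state model* of [1], both variables take values in $\{G,B\}$. Its parameters are
$$
\pi_i^G=\Pr[C_i=G]\in(0,1),\qquad \epsilon_i^G=\Pr[\tilde C_i=B\mid C_i=G],\qquad \epsilon_i^B=\Pr[\tilde C_i=G\mid C_i=B].
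$$

Suppose that the nodes in a set $\mathcal T$ transmit. The set of decoded packets is drawn from a law that depends only on $\mathcal T$ and the states $C_{\mathcal T}$. Decoded packets leave their queues. Let $q_i(\mathcal T,C_{\mathcal T})$ be the success probability of node $i\in\mathcal T$. We assume throughout that the receiver is *monotone*:
$$
q_i(\mathcal T',C_{\mathcal T'})\ge q_i(\mathcal T,C_{\mathcal T})\qquad\text{for } i\in\mathcal T'\subseteq\mathcal T. \tag{1}
$$

A *$b$-bit protocol* works as follows. In each slot, a controller sees all current estimates and broadcasts one of $2^b$ messages. Each nonempty node then decides whether to transmit, using the message and its own current estimate. All parties may also use common randomness and the entire past of the system. Only the broadcast is counted in $b$.

For $b=0$ no controller is needed. This case includes *time-shared CARA*, in which a common random index selects, in each slot, the transmission probability of each node for each estimate. For $b=N$ the controller can name the transmitters, so this case includes every centralized scheduler.

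As in [1], a queue is *stable* if its length has a proper limiting distribution. Let $\mathfrak S_b$ be the closure of the set of rate vectors $\boldsymbol\lambda$ for which some $b$-bit protocol makes all queues stable. Write $\mathfrak S_c=\mathfrak S_N$ for the centralized region. The *loss* is
$$
\Gamma_b=\inf\{\gamma\ge1:\ \mathfrak S_c\subseteq\gamma\,\mathfrak S_b\}.
$$
All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## III. CARA with Imperfect CSI and Limited Control

We first describe the regions. An *element* is a pair $v=(i,y)$ with $p_v=\Pr[\tilde C_i=y]>0$. Let $V$ be the set of elements and $V_i$ the set of elements of node $i$. For $U\subseteq V$, write
$$
p(U)=\sum_{v\in U}p_v,\qquad p^U=\prod_{v\in U}p_v,
$$
and call $p(U)$ the *mass* of $U$. The estimates in a slot form the random set $R=\{(i,\tilde C_i):1\le i\le N\}$. A set $T\subseteq V$ is *admissible* if it contains at most one element of each node.

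Fix weights $\boldsymbol w\ge\boldsymbol 0$. For an admissible $T$ with node set $\mathcal T$, and for $v=(i,y)\in T$, define the *reward* of $v$ and the total reward by
$$
f_v(T)=w_i\,E\big[q_i(\mathcal T,C_{\mathcal T})\mid T\subseteq R\big],\qquad \Phi(T)=\sum_{v\in T}f_v(T).
$$
A *pattern* is a set $A\subseteq V$. It instructs node $i$ to transmit when $(i,\tilde C_i)\in A$. A *codebook* is a list of $2^b$ patterns. Put
$$
L_b(\boldsymbol w)=\max_{A_1,\dots,A_{2^b}}E\max_j\Phi(R\cap A_j),\qquad L_c(\boldsymbol w)=E\max_{S\subseteq R}\Phi(S).
$$
Taking all unions of the sets $V_i$ as patterns shows that $L_N=L_c$.

**Lemma 3.1.** *For every integer $b\ge0$,*
$$
\mathfrak S_b=\{\boldsymbol\lambda\ge\boldsymbol0:\ \boldsymbol w\cdot\boldsymbol\lambda\le L_b(\boldsymbol w)\ \text{for all }\boldsymbol w\ge\boldsymbol0\}.
$$
*Up to closure, this region is attained by protocols that use neither the past nor the queue lengths, except that empty nodes stay silent. The loss $\Gamma_b$ is the least $\gamma\ge1$ such that $L_c(\boldsymbol w)\le\gamma L_b(\boldsymbol w)$ for all $\boldsymbol w\ge\boldsymbol 0$.*

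*Proof:* See Section IV-A. ∎

Descriptions of this type are standard; compare [6], [7]. In particular, $\mathfrak S_0$ is the stability region of time-shared CARA.

For $\gamma\ge1$, let
$$
N(\gamma)=\sum_{v:\ p_v\le1/\gamma}p_v .
$$
This is the expected number of nodes that observe an estimate of probability at most $1/\gamma$. Define
$$
\kappa=\max\{\gamma\ge1:\ N(\gamma)\ge(b+1)\gamma^2\}, \tag{2}
$$
with $\kappa=1$ if no such $\gamma$ exists. The maximum is attained because $N(\gamma)$ is bounded, nonincreasing and left-continuous.

**Theorem 3.1.** *There is an absolute constant $K$ such that, for every system of Section II and every $b\ge0$,*
$$
\mathfrak S_b\subseteq\mathfrak S_c\subseteq K\kappa\,\mathfrak S_b .
$$

*Proof:* See Section IV. ∎

**Theorem 3.2.** *Fix $N$, $b$ and the laws of the pairs $(C_i,\tilde C_i)$. Suppose that either*

*(i) the estimates are perfect, or*

*(ii) the system is a two-state model with all $\epsilon_i^G,\epsilon_i^B\le1/2$.*

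*Then some monotone receiver has $\Gamma_b\ge\kappa/240$.*

*Proof:* See Section V. ∎

Under (i) or (ii), the worst-case loss over receivers is therefore $\Theta(\kappa)$ for each choice of statistics, however asymmetric. In the following corollaries, $0\le b<N$ and $n=N/(b+1)$.

**Corollary 3.1.** *Consider the two-state model with identical channel and estimator statistics at all nodes, and with error probabilities at most $1/2$. Let $p$ be the probability of the less likely estimate. The supremum of $\Gamma_b$ over monotone receivers is*
$$
\Theta\Big(\max\big\{1,\ \min\{1/p,\ \sqrt{np}\}\big\}\Big).
$$

*Proof:* Let $a=\min\{1/p,\sqrt{np}\}$. If $a\ge1$, then $N(a)\ge Np\ge(b+1)a^2$, so $\kappa\ge a$. If $\kappa>2$, only the less likely estimate contributes to $N(\kappa)$, and (2) gives $\kappa\le a$. Now apply Theorems 3.1 and 3.2. ∎

**Corollary 3.2.** *The supremum of $\Gamma_b$ over statistics and monotone receivers is*

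*(a) $\Theta(\min\{n^{1/3},1/\epsilon\})$ for two-state models with all error probabilities in $[\epsilon,1/2]$, where $0\le\epsilon\le1/2$ and $1/0=\infty$;*

*(b) $\Theta(\min\{(sn)^{1/3},n^{1/2}\})$ for systems in which each estimate takes at most $s\ge2$ values.*

*Proof:* We have $N(\gamma)\le\min\{N,sN/\gamma\}$, and hence $\kappa\le\min\{n^{1/2},(sn)^{1/3}\}$. In case (a), every $p_v$ is at least $\epsilon$, so also $\kappa\le1/\epsilon$. Theorem 3.1 gives the upper bounds.

For the lower bound in (a), let $p=\max\{2\epsilon,n^{-1/3}\}$. If $p>1/2$, the claim follows from $\Gamma_b\ge1$. Otherwise, set all error probabilities to $\epsilon$ and take $\pi_i^G=(p-\epsilon)/(1-2\epsilon)$. The estimate $G$ then has probability $p$, and Corollary 3.1 applies.

For (b), let $\gamma=\min\{((s-1)n)^{1/3},n^{1/2}\}$. Use perfect estimates, and give $s-1$ states of each node probability $\min\{1/\gamma,1/(s-1)\}$ each. Then
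$$
N(\gamma)\ge N\min\{(s-1)/\gamma,1\}\ge(b+1)\gamma^2,
$$
and Theorem 3.2 applies. ∎

For identical two-state nodes, the order of the worst-case loss peaks when the rarer estimate has probability about $n^{-1/3}$. Finer estimates raise the worst case until $s$ reaches about $\sqrt n$. The term $1/\epsilon$ compares two systems that use the same noisy estimates. It says that errors limit the advantage of centralization, and it does not say that they enlarge either region.

## IV. Analysis Using Containers

After reducing the problem to one slot, we show that a family of good schedules has one of two properties. Either a small random codebook often finds a large member of the family, or including some element rules out a noticeable part of the family. If no codebook performs well, the second property can be used repeatedly. This confines all good schedules to a few sets of small mass, called containers, and $R$ is then unlikely to contain a large good schedule.

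### A. Reduction to one slot

*Proof of Lemma 3.1:* A *rule* is a codebook together with a map that selects a pattern as a function of $R$. There are finitely many rules. Each has a vector of success rates when all nodes are nonempty. Let $\mathcal P$ be the convex hull of these vectors.

By independence across nodes, the expected weighted number of successes, given $R$ and a transmitting set $T\subseteq R$, is $\Phi(T)$. Hence
$$
\max_{\boldsymbol r\in\mathcal P}\boldsymbol w\cdot\boldsymbol r=L_b(\boldsymbol w).
$$
By separation, the set displayed in the lemma consists of the nonnegative vectors dominated by a point of $\mathcal P$.

Consider any $b$-bit protocol. Given the past and the protocol's randomness, its action in a slot is a rule whose patterns omit the empty nodes. The conditional mean of the weighted number of departures is therefore at most $L_b(\boldsymbol w)$. If $\boldsymbol w\cdot\boldsymbol\lambda>L_b(\boldsymbol w)$, the strong law for bounded martingale differences shows that the weighted sum of the queue lengths tends to infinity almost surely. The system is then unstable.

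Conversely, let $\boldsymbol\lambda\le(1-\eta)\boldsymbol r$ with $\boldsymbol r\in\mathcal P$ and $0<\eta<1$. In each slot, independently draw a common rule from a mixture with mean rate vector $\boldsymbol r$, and let empty nodes stay silent. By (1), a nonempty queue $i$ is served with probability at least $r_i$.

The queue lengths $Q_i$ form a Markov chain, and the drift of $\sum_iQ_i^2$ is at most $N-2\sum_i(r_i-\lambda_i)Q_i$. Queues with $\lambda_i=0$ stay empty, and all others have $r_i>\lambda_i$. The empty state has a self-loop and can be reached from every reachable state. Foster's criterion now gives ergodicity.

Letting $\eta\to0$ proves the formula for $\mathfrak S_b$. The statement about $\Gamma_b$ follows because $L_b(\boldsymbol w)$ is the maximum of $\boldsymbol w\cdot\boldsymbol\lambda$ over $\mathfrak S_b$. ∎

Fix $\boldsymbol w$ for the rest of this section. By (1) and independence,
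$$
f_v(T')\ge f_v(T)\qquad\text{for } v\in T'\subseteq T. \tag{3}
$$
For $W\subseteq V$, let $L_c[W]=E\max_{S\subseteq R\cap W}\Phi(S)$. By (3),
$$
L_c[W\cup W']\le L_c[W]+L_c[W'].
$$
Since a maximum of nonnegative terms is at most their sum,
$$
L_0\le L_b\le2^bL_0. \tag{4}
$$
A random codebook independent of $R$ has expected value at most $L_b$. We may assume $L_0>0$, since otherwise $L_0\ge p_vf_v(\{v\})$ forces all rewards to vanish.

We will also use the following bounds, valid for $J,U\subseteq V$ and integers $j\ge1$:
$$
\Pr[J\subseteq R]\le p^J,\qquad \sum_{J\subseteq U,\ |J|=j}p^J\le\frac{p(U)^j}{j!}\le\Big(\frac{e\,p(U)}{j}\Big)^j. \tag{5}
$$

**Lemma 4.1.** *Let $H=\{v:f_v(\{v\})>4L_0\}$. Then $L_c[H]\le\sum_{v\in H}p_vf_v(\{v\})\le2L_0$.*

*Proof:* The first inequality follows from (3). For the second, suppose that $H$ is nonempty. Form a pattern by keeping each element of $H$ independently with probability $\rho=\min\{1,1/(2p(H))\}$. An element $v\in H$ transmits with probability $\rho p_v$. Given this, it is alone with probability at least $1/2$. Thus
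$$
L_0\ge\frac\rho2\sum_{v\in H}p_vf_v(\{v\})>2\rho\,p(H)L_0 .
$$
Hence $\rho\,p(H)<1/2$, so $\rho=1$, and the claim follows. ∎

### B. The two alternatives

The next two lemmas share the following setting. Let $\beta\ge1$ be an integer, let $U\subseteq V$ have mass $M$, and let $\delta$ satisfy
$$
0<\delta\le\tfrac12,\qquad \delta^2M\le\beta,\qquad \delta M\ge112\beta. \tag{6}
$$
Let $\mathcal G$ be a nonempty family of admissible subsets of $U$ that is closed under taking subsets. Put
$$
x_v=\delta p_v,\qquad x^I=\prod_{v\in I}x_v,\qquad Z=\sum_{I\in\mathcal G}x^I .
$$
Note that $1\le Z\le e^{\delta M}$.

**Lemma 4.2.** *Let $t>0$, and suppose that $\Phi(I)\ge t|I|$ for all $I\in\mathcal G$. If $\ln Z\ge\delta M-\beta$, then $L_{22\beta}\ge t\delta M/32$.*

*Proof:* Let $A$ contain each element of $U$ independently with probability $\delta$. Put $y_i=\delta p(U\cap V_i)\le\delta$. Since $1-y\ge e^{-y-y^2}$ on $[0,1/2]$,
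$$
\Pr[R\cap A\in\mathcal G]\ge Z\prod_i(1-y_i)\ge Ze^{-\delta M-\delta^2M}\ge e^{-2\beta}. \tag{7}
$$

The controller can choose among patterns but cannot choose $R$. We therefore need a bound like (7) for typical $R$. Define
$$
\varphi(R)=-\ln\Pr[R\cap A\in\mathcal G\mid R].
$$
This is finite and nonnegative, and it depends only on $R\cap U$.

Add one element to $R\cap U$. The conditional probability cannot increase, because $\mathcal G$ is closed under subsets. It retains at least a fraction $1-\delta$ of its value, because $A$ omits the new element with probability $1-\delta$. So $\varphi$ increases by an amount between $0$ and $-\ln(1-\delta)\le\sqrt2\,\delta$.

Reveal the estimates one node at a time. The $i$th difference of the Doob martingale of $\varphi$ has the form $\xi_i-E_i\xi_i$, where $E_i$ denotes expectation given the earlier nodes. Here $0\le\xi_i\le\sqrt2\,\delta$, and $\xi_i=0$ unless the element of node $i$ lies in $U$. Using $e^{-\xi}\le1-\xi+\xi^2/2$ for $\xi\ge0$, we obtain
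$$
E_i\,e^{-(\xi_i-E_i\xi_i)}\le e^{E_i\xi_i^2/2}\le e^{\delta^2p(U\cap V_i)} .
$$
Iterating over $i$ gives $Ee^{-\varphi}\le e^{-E\varphi+\beta}$. Together with (7), this yields $E\varphi\le3\beta$.

Markov's inequality gives $\Pr[\varphi\le6\beta]\ge1/2$. The Chernoff bound gives $\Pr[|R\cap U|<M/2]\le e^{-M/8}\le1/4$. So with probability at least $1/4$, both $\varphi(R)\le6\beta$ and $|R\cap U|\ge M/2$ hold.

Fix such an $R$. Another Chernoff bound gives
$$
\Pr\big[|R\cap A|<\delta M/4\ \big|\ R\big]\le e^{-\delta M/16}\le e^{-7\beta}.
$$
Thus, with conditional probability at least $e^{-6\beta}-e^{-7\beta}\ge e^{-7\beta}$, the set $R\cap A$ belongs to $\mathcal G$ and has at least $\delta M/4$ elements. A codebook of $2^{22\beta}$ independent copies of $A$ contains such a pattern with probability at least $1/2$. Therefore
$$
L_{22\beta}\ge\frac14\cdot\frac12\cdot\frac{t\delta M}{4}. \qquad∎
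$$

**Lemma 4.3.** *If $\ln Z<\delta M-\beta$, then some $v\in U$ satisfies*
$$
\sum_{I\subseteq U\setminus\{v\}:\ I\cup\{v\}\in\mathcal G}x^I\le\Big(1-\frac{\beta}{2\delta M}\Big)Z. \tag{8}
$$

*Proof:* Let $P$ be the product law on subsets of $U$ that includes each $v$ with probability $x_v/(1+x_v)$. Let $\nu$ be $P$ conditioned on $\mathcal G$, so that $\nu(I)=x^I/Z$ for $I\in\mathcal G$. Put $\theta_v=\nu\{I:I\cup\{v\}\notin\mathcal G\}$.

Write $X_v$ for the indicator of $v\in I$ under $\nu$, and $X_{-v}$ for all the other indicators. By the chain rule, the entropy of $X$ is at least the sum over $v$ of the conditional entropies of $X_v$ given $X_{-v}$. Since $P$ is a product law, the relative entropy therefore satisfies
$$
D(\nu\|P)\le\sum_vE_\nu\, D\big(\nu(X_v\in\cdot\mid X_{-v})\,\big\|\,P_v\big),
$$
where $P_v$ is the marginal of $P$ at $v$.

If $I\cup\{v\}\in\mathcal G$, the conditional law on the right is $P_v$. Otherwise it is the point mass at $0$, whose divergence from $P_v$ is $\ln(1+x_v)$. Also $D(\nu\|P)=\sum_v\ln(1+x_v)-\ln Z$. Using $\sum_vx_v^2\le\delta^2M\le\beta$, we get
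$$
\ln Z\ge\sum_v(1-\theta_v)\ln(1+x_v)\ge\delta M-\sum_v\theta_vx_v-\frac\beta2 .
$$
The hypothesis now gives $\sum_v\theta_vx_v>\beta/2$. Since $\sum_vx_v=\delta M$, some $v$ has $\theta_v>\beta/(2\delta M)$. The left side of (8) is at most $(1-\theta_v)Z$. ∎

### C. Large schedules

Fix $W\subseteq V$, a number $\mu\ge p(W)$ and an integer $\beta\ge1$. Put $\ell=L_{22\beta}$. For an integer $k\ge1$, define
$$
Y_k=\max_{S\subseteq R\cap W,\ |S|=k}\ \min_{v\in S}f_v(S),
$$
with $Y_k=0$ if $|R\cap W|<k$.

**Lemma 4.4.** *Let $k\le8\mu$ and $\Lambda=\log_2(100\mu/k)$. If $m\ge224\beta$ and $8m^2\Lambda^2\le\beta k$, then*
$$
\Pr[Y_k\ge64\ell/m]\le e^{-k/2}.
$$

*Proof:* Put $t=64\ell/m$. Let $\mathcal F$ be the family of admissible $S\subseteq W$ such that $f_v(S)\ge t$ for all $v\in S$. By (3), it is closed under taking subsets. Since $\Lambda>3$, we have $50m^2\le\beta k$.

*The procedure.* Given $S\in\mathcal F$, we maintain disjoint sets $F$ and $U$ with $F\subseteq S\subseteq F\cup U$. Initially $F=\emptyset$ and $U=W$. The procedure runs in phases. Before each phase, it stops if $p(U)\le k/50$. Otherwise it sets $M_0=p(U)$ and $\delta=m/M_0$, and repeats the following step while $M=p(U)$ exceeds $M_0/2$.

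Let $\mathcal G=\{I\subseteq U:F\cup I\in\mathcal F\}$. This family contains $\emptyset$, is closed under subsets, and is contained in $\mathcal F$. Condition (6) holds because
$$
\delta\le\frac{50m}{k}\le\frac\beta m\le\frac12,\qquad \delta^2M\le\frac{50m^2}{k}\le\beta,\qquad 112\beta\le\frac m2<\delta M\le m .
$$
If $\ln Z\ge\delta M-\beta$, Lemma 4.2 would give $\ell>tm/64=\ell$, a contradiction. So Lemma 4.3 applies. Take the first $v$ satisfying (8), in a fixed ordering of $V$. Remove $v$ from $U$, and add it to $F$ if $v\in S$. This completes the step.

*The size of $F$.* Within a phase, $\delta$ is fixed and $Z$ never increases. By (8), each addition to $F$ multiplies $Z$ by at most $1-\beta/(2m)$. Since $1\le Z\le e^m$, a phase makes at most $2m^2/\beta$ additions. Each phase at least halves $p(U)$, so there are at most $\Lambda$ phases. At the end,
$$
|F|\le h:=\frac{2m^2\Lambda}{\beta}\le\frac{k}{4\Lambda},\qquad p(U)\le\frac k{50}.
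$$
An examined element belongs to $S$ exactly when it belongs to the final $F$. Hence the final $F$ determines the whole run, and in particular the final container $U=U(F)$.

*The union bound.* If $Y_k\ge t$, then $R$ contains some $S\in\mathcal F$ of size $k$. It then contains a final set $F$ together with $j=\lceil k/2\rceil$ elements of $U(F)$. By (5),
$$
\Pr[Y_k\ge t]\le\Big(\frac{ek}{50j}\Big)^j\sum_{F\subseteq W,\ |F|\le h}p^F .
$$
The first factor is at most $(e/25)^{k/2}\le e^{-k}$. With $z=k/(8\mu)\le1$, the sum is at most
$$
z^{-h}\prod_{v\in W}(1+zp_v)\le e^{h\Lambda+z\mu}\le e^{3k/8}.
$$
The product of the two bounds is at most $e^{-k/2}$. ∎

### D. Summing over schedule sizes

**Lemma 4.5.** *For every $W\subseteq V$ and $b\ge0$,*
$$
L_c[W]=O\Big(1+\sqrt{p(W)/(b+1)}\Big)\,L_b .
$$

*Proof:* By Lemma 4.1, we may assume that $W\cap H=\emptyset$. Set
$$
\beta=\max\{1,\lfloor b/22\rfloor\},\qquad \ell=L_{22\beta},\qquad \mu=\max\{p(W),4\beta\},\qquad \sigma=\sqrt{\mu/\beta}\ge2 .
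$$
Then $\beta\ge(b+1)/44$. Also $\ell\le L_b$ if $b\ge22$, and $\ell\le2^{22}L_b$ otherwise, by (4). It therefore suffices to prove that $L_c[W]=O(\sigma\ell)$.

All rewards in $W$ are at most $4\ell$. By (5),
$$
\Pr[|R\cap W|\ge k]\le e^{-k}\qquad\text{for integers }k>8\mu. \tag{9}
$$

*Step 1: short schedules.* Let $d=\lceil\beta\sigma^{-1/3}\rceil$. Let $X$ be the maximum of $\Phi(S)$ over $S\subseteq R\cap W$ with $|S|\le d$. We claim that
$$
EX\le4\ell. \tag{10}
$$
This is immediate if $d=1$. Otherwise $d\le2\beta\sigma^{-1/3}$, and we specify the schedule by random coding, in the spirit of [9].

Let $A$ contain each element of $W$ independently with probability $\rho=\sigma^{-2}\le1/4$. Suppose that $|R\cap W|\le8\mu$ and that $S$ attains $X$. Then
$$
\Pr[R\cap A=S\mid R]\ge\rho^d(1-\rho)^{8\mu}\ge\exp\big(-4\beta\sigma^{-1/3}\ln\sigma-10\beta\big)\ge e^{-15\beta},
$$
where we used $\sigma^{-1/3}\ln\sigma\le3/e$. Since $2^{22}>e^{15}$, a codebook of $2^{22\beta}$ independent copies of $A$ realizes $S$ with probability at least $1/2$.

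The event $|R\cap W|\le8\mu$ thus contributes at most $2\ell$ to $EX$. By (9) and $d\le\mu$, its complement contributes at most $4\ell\mu e^{-8\mu}\le\ell$. This proves (10).

*Step 2: long schedules.* Put $k_0=10^5\beta\sigma^{2/3}$. For an integer $k$ with $k_0\le k\le8\mu$, let
$$
u=\frac k\mu,\qquad m=\frac{\sqrt{\beta k}\;u^{1/4}}{20}=\frac{\beta\sigma u^{3/4}}{20}.
$$
The inequality $k\ge k_0$ gives $m\ge224\beta$. The elementary bound $\log_2(100/u)\le7u^{-1/4}$ gives $8m^2\Lambda^2\le\beta k$. Lemma 4.4 and $Y_k\le4\ell$ then yield
$$
k\,EY_k\le1280\,\sigma\ell\,(k/\mu)^{1/4}+4\ell ke^{-k/2}.
$$
For $k>8\mu$, (9) gives $k\,EY_k\le4\ell ke^{-k}$. Summing over powers of two, we obtain
$$
\sum_{k=2^i\ge k_0}k\,EY_k=O(\sigma\ell). \tag{11}
$$

*Step 3: an arbitrary schedule.* Let $S\subseteq R\cap W$ have rewards $a_1\ge a_2\ge\cdots$, padded with zeros. Applying (3) to the elements with the largest rewards gives $a_1+\dots+a_d\le X$ and $a_k\le Y_k$.

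Let $k_1<2k_0$ be the least power of two that is at least $k_0$. Group the ranks below $k_1$ into blocks of length $d$, and the remaining ranks into dyadic blocks. Then
$$
\Phi(S)\le\lceil k_1/d\rceil X+\sum_{k=2^i\ge k_0}kY_k .
$$
Since $k_1/d\le2\cdot10^5\sigma$, the bounds (10) and (11) give $L_c[W]=O(\sigma\ell)$. ∎

*Proof of Theorem 3.1:* The first inclusion follows from $L_b\le L_c$. For the second, let $\gamma=2\kappa$ and $W=\{v:p_v\le1/\gamma\}$. By (2), $p(W)<(b+1)\gamma^2$. Lemma 4.5 gives $L_c[W]=O(\gamma)L_b$.

Now use any admissible $S\subseteq V\setminus W$ as a fixed pattern. By (3),
$$
L_0\ge E\,\Phi(R\cap S)\ge\sum_{v\in S}p_vf_v(S)\ge\Phi(S)/\gamma .
$$
Thus $L_c[V\setminus W]\le\gamma L_0$. Adding the two bounds gives $L_c=O(\kappa)L_b$ for every $\boldsymbol w$, and Lemma 3.1 completes the proof. ∎

## V. Receivers Favoring the Centralized Schedulers

This section proves Theorem 3.2. The receivers assign signatures to transmissions and lose the whole slot if a signature is used twice. One may think of a decorrelator that gives up whenever its correlation matrix is singular. A scheduler can use a constant fraction of the signatures, whereas local decisions produce a repetition much earlier.

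*Proof of Theorem 3.2:* Write $\gamma=\kappa$. Since $\Gamma_b\ge1$, we may assume $\gamma\ge8$. Then $N(\gamma)\ge(b+1)\gamma^2$. Call an element *rare* if $p_v\le1/\gamma$.

*Step 1: forming classes.* Go through the rare elements of each node, closing a bundle whenever its mass reaches $1/\gamma$. Keep any remainder as a last bundle. Each node has at most $\gamma+1$ bundles, each of mass at most $2/\gamma$.

Consider the heaviest unused bundle of each node. If these bundles have total mass at least $1/4$, take them one at a time until their mass reaches $1/4$, and call their union a *class*. Repeat for as long as possible. Each class has mass in $[1/4,1/2]$, and each node contributes at most $2/\gamma$ to it.

The unused mass at the end is less than $(\gamma+1)/4\le N(\gamma)/2$. The number $g$ of classes therefore satisfies
$$
g\ge N(\gamma)\ge(b+1)\gamma^2. \tag{12}
$$

Let $W$ be the union of the classes. For admissible $T$, put $\Psi(T)=|T\cap W|$ if $T$ has at most one element in each class, and $\Psi(T)=0$ otherwise. The set $R$ meets each class with probability at least $1-e^{-1/4}>1/5$. Choosing one element from each class that it meets gives
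$$
E\max_{S\subseteq R\cap W}\Psi(S)\ge g/5. \tag{13}
$$

*Step 2: a single pattern.* We claim that every fixed pattern $A$ satisfies
$$
\Pr[\Psi(R\cap A)\ge m]\le e^{-m^2/(288g)}\qquad\text{for } m\ge m_0:=24g/\gamma. \tag{14}
$$
Since $\Psi\le g$, we may assume $m\le g$. Let $M=p(A\cap W)$. If $M<m/6$, then (5) bounds the probability by $2^{-m}$, which implies (14).

Suppose that $M\ge m/6$, so that $M\ge4g/\gamma$. Let $O_c$ be the number of elements of $R\cap A$ in class $c$. It is a sum of independent indicators, one per node. Their means $x_{ic}$ are at most $2/\gamma$, and $x_c=\sum_ix_{ic}\le1/2$. Hence
$$
\Pr[O_c\ge2]\ge\Pr[O_c=2]\ge\frac12\sum_{i<j}x_{ic}x_{jc}\ge\frac14\Big(x_c^2-\frac{2x_c}\gamma\Big).
$$
By the Cauchy–Schwarz inequality,
$$
\sum_c\Pr[O_c\ge2]\ge\frac14\Big(\frac{M^2}g-\frac{2M}\gamma\Big)\ge\frac{M^2}{8g}.
$$

We use the following fact [14]. If balls are placed in bins independently, with arbitrary ball-dependent probabilities, then the occupancy numbers are negatively associated. In particular,
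$$
\Pr[O_c\le1\text{ for all }c]\le\prod_c\Pr[O_c\le1].
$$
Here the balls are the nodes, and one extra unconstrained bin receives the nodes whose element is outside $A\cap W$. The right side is at most $e^{-M^2/(8g)}\le e^{-m^2/(288g)}$, which proves (14).

*Step 3: a codebook.* By (12), $m_0^2/(576g)\ge b+1$. A union bound over the $2^b$ patterns gives, for $m\ge m_0$,
$$
\Pr\big[\max_j\Psi(R\cap A_j)\ge m\big]\le e^{-m^2/(576g)}.
$$
Integrating, and using $\sqrt g\le g/\gamma$, we find that every codebook satisfies
$$
E\max_j\Psi(R\cap A_j)\le m_0+12\sqrt{\pi g}\le46g/\gamma. \tag{15}
$$

*Step 4: the receiver in case (i).* Give a transmitting node $i$ signature $c$ when $(i,C_i)$ lies in class $c$. Transmissions without a signature fail and cause no interference. Those with a signature are all decoded if their signatures are distinct, and otherwise none is decoded.

This receiver is monotone, and $\Phi=\Psi$ for unit weights. By (13), (15) and Lemma 3.1, $\Gamma_b\ge\gamma/230$.

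*Step 5: the receiver in case (ii).* Each node has at most one rare element $v=(i,y_i)$. If that element lies in class $c$, give node $i$ signature $c$ in both channel states. Nodes without a signature fail and cause no interference. A transmitting node $i$ with a signature is decoded exactly when $C_i=y_i$ and no two transmitters share a signature. This receiver is also monotone.

Take $w_i=1/\Pr[C_i=y_i\mid\tilde C_i=y_i]$ for nodes with a signature, and $w_i=0$ for the others. These weights are finite because $\pi_i^G\in(0,1)$ and the error probabilities are at most $1/2$.

When the transmitted signatures are distinct, the element $v=(i,y_i)$ has reward $1$. The other element of node $i$ has reward
$$
\frac{p_v}{1-p_v}\cdot\frac{\Pr[\tilde C_i\ne y_i\mid C_i=y_i]}{\Pr[\tilde C_i=y_i\mid C_i=y_i]}\le\frac2\gamma .
$$
At most $g$ transmitters can have distinct signatures. Hence $\Phi(T)\le\Psi(T)+2g/\gamma$ for every admissible $T$, and $\Phi(T)=\Psi(T)$ when $T\subseteq W$.

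By (13) and (15), $L_c\ge g/5$ and $L_b\le48g/\gamma$. Lemma 3.1 gives $\Gamma_b\ge\gamma/240$. ∎

If $G$ is the less likely estimate at every node, the receiver of Step 5 never decodes a node in the bad state. The lower bound in Corollary 3.2(a) therefore holds under that assumption of [1] as well.

The large loss requires a scheduler that exploits MPR. Indeed, Lemma 4.1 gives
$$
E\max_{v\in R}f_v(\{v\})\le6L_0.
$$
By the argument of Section IV-A, every scheduler that activates one node per slot has its region inside $6\,\mathfrak S_0$, for all $N$. This includes the class of schedulers used for comparison in [1].

## VI. Concluding Remarks

For independent memoryless channels and monotone reception, we bounded the loss of time-shared CARA with $b$ control bits by a constant times the index $\kappa$. The bound is tight in the worst case over receivers for perfect estimates, and for two-state channels with error probabilities at most $1/2$. Without control bits, the worst case over all statistics has order $N^{1/3}$ for binary estimates and $N^{1/2}$ for unrestricted finite alphabets.

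The constants were not optimized, and the proof does not give an efficient way to find the codebooks. A particular receiver may have a much smaller loss than the worst one. For noisy estimates with more than two levels, Theorem 3.1 holds, but we have not determined the worst-case loss for each individual estimator. Channels with memory, for which past observations improve the estimates, are also outside the present analysis.
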